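\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tg}{\tilde g}

\begin{document}

\title{A Short Optimality Proof for Hidden Markov Anomaly Search with an Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ processes is anomalous and alternates between a normal and an abnormal hidden state. A searcher probes $K$ processes at a time and wants to identify it quickly and reliably. Citron, Cohen, and Zhao proposed the ADHM algorithm for this task. Their main theorem states that ADHM is asymptotically optimal when an oracle supplies the distribution of the hidden state.

We give a short, self-contained proof. A one-step drift inequality for a single potential replaces the phase decomposition and tail estimates of the earlier arguments, and gives an explicit bound on the expected delay. We obtain the stated asymptotic Bayes risk of ADHM for all $M$ and $K$. The optimality of that risk needs a condition missing from the original statement. We show that the condition is necessary and sufficient, that it holds for all sufficiently large $M$, and that it can fail. The same argument covers oracles with Markov dependence.
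\end{abstract}

\section{Introduction}

An intermittent fault is hard to locate because the faulty component often looks healthy. Citron, Cohen, and Zhao \cite{CCZ} model this with $M$ processes, called \emph{cells}. One cell, the \emph{target}, follows a two-state hidden Markov model (HMM). Their algorithm, Anomaly Detection under Hidden Markov model (ADHM), keeps a sum of log-likelihood ratios (LLRs) for each cell. It probes the $K$ cells with the largest sums, and stops once the leading cell is far enough ahead.

This paper concerns their Theorem~1, the asymptotic optimality of ADHM in the \emph{oracle case}, where the distribution of the hidden state is supplied with every sample.

\subsection{Searching for Anomalies by Ranking the Processes}

Active hypothesis testing begins with Chernoff \cite{Chernoff}, whose test chooses its experiments at random. For one anomaly and i.i.d.\ observations, Cohen and Zhao \cite{CZ} proved that a deterministic rule based on ranks, the DGF policy, is asymptotically optimal. Tsopelakos and Fellouris \cite{TF} treated ranking rules for heterogeneous processes and several anomalies, under higher moment assumptions.

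These analyses of ranking rules have two main tasks. They show that the ranking soon identifies the anomalies for good, and that the sum LLRs of the normal cells stay close to one another. The proof in \cite{CCZ} follows the same plan.

\subsection{Main Results}

We replace both tasks by one calculation. If $m$ is the target and $S_j(n)$ is the sum LLR of cell $j$, consider
\begin{equation}\label{eq:W}
W_n\triangleq\sum_{j\ne m}e^{\theta(S_j(n)-S_m(n))},\qquad 0<\theta<1 .
\end{equation}
When the target leads, ADHM probes it together with the cells that give the $K-1$ largest terms of this sum. Those terms carry at least a fraction $(K-1)/(M-1)$ of $W_n$, however spread out the sum LLRs are. So $W_n$ contracts in expectation, and the rate function of \cite{CCZ} appears as $\theta\downarrow0$.

Theorem~\ref{thm:main} establishes the risk formula of \cite{CCZ} for all $1\le K\le M$, with no moment assumption beyond finite divergences. It also corrects the optimality statement, which holds exactly under condition \eqref{eq:cond} below. This is the condition under which DGF probes the leading cell \cite{CZ}. When it fails, the other branch of DGF is optimal, and our proof covers both branches at once. Theorem~\ref{thm:markov} extends the result to Markov oracles.

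\subsection{Other Related Work}

The closest technique is due to Kartik, Nayyar, and Mitra. In \cite{KNM1} they use sums of small powers of posterior probabilities to design deterministic strategies. In \cite{KNM2} they use a centered form of \eqref{eq:W} to show that a greedy single-probe rule keeps its LLRs balanced. The idea of this potential is theirs. Both papers have a fixed horizon, and \cite{KNM1} suggests that a sequential extension may be possible in special cases. Our contribution is the drift inequality \eqref{eq:drift} for $K$ probes, which holds from time zero and bounds the stopping time directly.

The other tools are standard. Drift arguments with two regimes appear in \cite{BZ} and \cite[Lemma~8]{NJW}, the latter under a bound on the increments. The truncated logarithm in our Step~2 is a device from multiplicative drift analysis; see \cite{DJW}. The error bound and the converse are the usual change-of-measure arguments \cite{Wald,KCG}. Finer expansions of the delay in sequential design are studied in \cite{LL,PC}, whereas we consider only the leading term. The proofs below do not depend on any of these papers.

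\subsection{Organization}

Section~\ref{sec:model} sets up the oracle model. Section~\ref{sec:adhm} recalls ADHM and states the theorems. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{System Model and Problem Formulation}\label{sec:model}

There are $M\ge2$ cells. Hypothesis $H_m$, which has prior probability $\pi_m>0$, says that cell $m$ is the target. We write $\Prob_m$ and $\E_m$ for probability and expectation under $H_m$. At each time $n\ge1$ the searcher probes a set $\phi(n)$ of $K$ cells and receives a sample $y_j(n)$ from each $j\in\phi(n)$. Normal cells have density $f$. The target has density $f$ in hidden state $0$ and density $g$ in hidden state $1$. It leaves these states with probabilities $\alpha$ and $\beta$, respectively.

In the oracle case, the samples at time $n$ come with the probability $P^0_n$ of state $0$, which takes finitely many values. We write $P^0_n=r_{Z_n}$, where the observed label $Z_n$ lies in a finite set $\mathcal D$, and put
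\[
\tg_d\triangleq r_df+(1-r_d)g,\qquad d\in\mathcal D .
\]
Let $\F_n$ contain everything observed through time $n$ and any private randomization. The set $\phi(n+1)$ is $\F_n$-measurable. Under every hypothesis, given $\F_n$, the label $Z_{n+1}$ equals $d$ with probability $p_d>0$. Given also $Z_{n+1}=d$, the new samples are independent, with density $\tg_d$ at the target and $f$ elsewhere.

This makes precise the model in the Appendix of \cite{CCZ}, where the sum LLRs are treated as random walks. There, one number $P_d$ serves as both $r_d$ and $p_d$. We allow them to differ, and we allow dependent labels in Section~\ref{sec:markov}. We assume that the averaged Kullback--Leibler divergences
\[
A\triangleq\sum_dp_dD(\tg_d\|f),\qquad B\triangleq\sum_dp_dD(f\|\tg_d)
\]
are positive and finite.

A strategy $\Gamma=(\phi,\tau,\delta)$ consists of a selection rule, a stopping time, and an $\F_\tau$-measurable decision. With $\alpha_m\triangleq\Prob_m(\delta\ne m)$ and a cost $c\in(0,1)$ per step, the problem is
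\begin{equation}\label{eq:problem}
\inf_\Gamma R(\Gamma),\qquad R(\Gamma)\triangleq\sum_{m=1}^M\pi_m\bigl(\alpha_m+c\,\E_m\tau\bigr).
\end{equation}
We put $L\triangleq-\log c$, and write $u\sim v$ if $u/v\to1$ as $c\to0$.

\section{The ADHM Algorithm and Its Optimality}\label{sec:adhm}

Let $\ind_j(n)$ be the indicator of $j\in\phi(n)$. The sum LLR of cell $j$ is
\[
S_j(n)\triangleq\sum_{t=1}^n\ind_j(t)\log\frac{\tg_{Z_t}(y_j(t))}{f(y_j(t))}.
\]
Let $m^{(1)}(n),\dots,m^{(M)}(n)$ list the cells by decreasing $S_j(n)$, with ties broken in any $\F_n$-measurable way.

\subsection{The ADHM Algorithm}

Let $\X\triangleq\{0,1\}$ if $K<M$, and $\X\triangleq\{1\}$ if $K=M$. For $x\in\X$, define the strategy $\Gamma_x$ by
\begin{align}
\phi(n+1)&=\{m^{(2-x)}(n),\dots,m^{(K+1-x)}(n)\},\label{eq:rule}\\
\tau&=\inf\{n:S_{m^{(1)}(n)}(n)-S_{m^{(2)}(n)}(n)\ge L\},\notag
\end{align}
and $\delta=m^{(1)}(\tau)$. Thus $x$ records whether the leader is probed. The strategy $\Gamma_1$ is ADHM. The strategy $\Gamma_0$ probes ranks $2$ to $K+1$, as in the second branch of DGF. Define
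\[
I(x)\triangleq xA+\frac{K-x}{M-1}B,\qquad I^*\triangleq\max_{x\in\X}I(x).
\]
The rate function of \cite{CCZ} is $I(1)$.

\begin{theorem}\label{thm:main}
In the oracle case, for each $x\in\X$,
\begin{equation}\label{eq:main}
R(\Gamma_x)\sim\frac{-c\log c}{I(x)},\qquad
\inf_\Gamma R(\Gamma)\sim\frac{-c\log c}{I^*}.
\end{equation}
Hence ADHM is asymptotically optimal for \eqref{eq:problem} if and only if
\begin{equation}\label{eq:cond}
K=M\qquad\text{or}\qquad (M-1)A\ge B .
\end{equation}
\end{theorem}

We prove this in Appendix~A. Since $A$ and $B$ do not depend on $M$, condition \eqref{eq:cond} holds whenever the number of cells is large enough, which is the regime that motivates \cite{CCZ}.

\subsection{ADHM with a Markov Oracle}\label{sec:markov}

Now let $Z_0,Z_1,\dots$ be an irreducible Markov chain on $\mathcal D$ with transition matrix $Q$ and stationary law $p$. Precisely, $Z_0$ is observed at time $0$ and has the same law under all hypotheses, and given $\F_n$ the label $Z_{n+1}$ has law $Q(Z_n,\cdot)$. The rest of the model is unchanged.

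Let $I_z(x)$ be $I(x)$ with $p$ replaced by $Q(z,\cdot)$. For $\sigma:\mathcal D\to\X$, let $\Gamma_\sigma$ use $x=\sigma(Z_n)$ in \eqref{eq:rule}, and put $I_\sigma\triangleq\sum_zp_zI_z(\sigma(z))$.

\begin{theorem}\label{thm:markov}
With a Markov oracle, for each $\sigma$,
\[
R(\Gamma_\sigma)\sim\frac{-c\log c}{I_\sigma},\qquad
\inf_\Gamma R(\Gamma)\sim\frac{-c\log c}{\max_{\sigma'}I_{\sigma'}}.
\]
In particular, ADHM still has rate $I(1)$. It is asymptotically optimal if and only if $K=M$ or $I_z(1)\ge I_z(0)$ for every $z$.
\end{theorem}

We prove this in Appendix~B. The theorem includes an oracle that announces $Z_{n+1}$ before $\phi(n+1)$ is chosen. To see this, take the pair $(Z_n,Z_{n+1})$ as the label at time $n$, with value $r_{Z_n}$. The pairs of positive transition probability form an irreducible chain. For $K<M$ the optimality condition then reads
\[
(M-1)D(\tg_d\|f)\ge D(f\|\tg_d)\quad\text{for every }d,
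\]
which again holds for all sufficiently large $M$.

\subsection{Comparison with Existing Proofs}

The arguments in \cite{CZ,CCZ} cut the search into three phases at last-passage times. In the first, the target takes the lead permanently. In the second, it separates from one rival. In the third, it separates from the others, which requires control of the spread of their sum LLRs. Each phase needs its own tail estimate. In \cite{CCZ}, the third is only outlined, and the converse is taken from \cite{NAV}.

Our delay bound computes one conditional expectation and sums the resulting inequality twice. It needs no last-passage times, tail estimates, counts of samples per cell, or bound on the spread. The cases $K=1$ and $K=M$ require no separate treatment.

\section{Examples}\label{sec:examples}

The first example shows that condition \eqref{eq:cond} cannot be dropped. Fix any $K<M$. Let $f$ be uniform on $\{0,1\}$, let $g$ be the point mass at $0$, and suppose $0<r_d\le4^{-M}$ for every $d$. Then $D(\tg_d\|f)\le\log2$, whereas
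\[
D(f\|\tg_d)=-\tfrac12\log\bigl(r_d(2-r_d)\bigr)>(M-1)\log2 .
\]
So \eqref{eq:cond} fails, and $\Gamma_0$ asymptotically beats ADHM by a constant factor. The convention $p_d=r_d$ of \cite{CCZ} is met by taking any probability vector with such small entries. The failure also does not depend on how the oracle is formalized. If $\beta=1-\alpha=4^{-M}$, the hidden states are i.i.d.\ and $P_n^0=\beta$ at all times, so the example applies with no oracle at all.

For the second example, let $f$ and $g$ be exponential with rates $0.5$ and $10$, a pair simulated in \cite{CCZ}. Let $\alpha,\beta>0$, and let the oracle disclose the hidden state itself. Here
\begin{align*}
D(g\|f)&=\log20-0.95\approx2.05,\\
D(f\|g)&=19-\log20\approx16.00 .
\end{align*}
By Theorem~\ref{thm:markov}, ADHM is asymptotically optimal exactly when $K=M$ or $M\ge9$.

\section{Conclusion}\label{sec:conclusion}

The oracle performance of ADHM follows from the fact that the largest terms of a sum carry at least their share of it. Applied to \eqref{eq:W}, this gives the asymptotic risk, and a standard converse shows exactly when that risk is optimal. With a single label and $r_d=0$, the same argument proves the optimality of DGF \cite[Theorem~1]{CZ}. Like \cite{CCZ}, we make no optimality claim for ADHM without the oracle.

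\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

Fix the target $m$, a value $x\in\X$, and $\theta\in(0,1)$. Put
\[
a_d\triangleq\int f^\theta\tg_d^{1-\theta},\qquad
b_d\triangleq\int\tg_d^\theta f^{1-\theta}.
\]
For $\ell=\log(\tg_d/f)$, these are the mean of $e^{-\theta\ell}$ under $\tg_d$ and the mean of $e^{\theta\ell}$ under $f$. By H\"older's inequality both are at most $1$, and both are less than $1$ unless $\tg_d=f$. Hence the constants
\begin{align*}
\gamma&\triangleq1-\sum_dp_d\,a_d^{\,x}\Bigl[1-\frac{K-x}{M-1}(1-b_d)\Bigr],\\
\epsilon&\triangleq1-\sum_dp_d\max(a_d,b_d)
\end{align*}
are positive. For every real $u$, the quotient $(1-e^{-\theta u})/\theta$ increases to $u$ as $\theta\downarrow0$. Monotone convergence gives $(1-a_d)/\theta\to D(\tg_d\|f)$ and $(1-b_d)/\theta\to D(f\|\tg_d)$. Therefore
\begin{equation}\label{eq:limit}
\gamma/\theta\to I(x)\qquad\text{as }\theta\downarrow0 .
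\end{equation}

Let the selection rule of $\Gamma_x$ run forever. Give each cell $j\ne m$ the weight $w_j(n)\triangleq e^{\theta(S_j(n)-S_m(n))}$, so that $W_n=\sum_{j\ne m}w_j(n)$ and $W_0=M-1$. Let $G_n\triangleq\{m^{(1)}(n)=m\}$ be the event that the target leads. Sums over $n$ start at $n=0$.

\medskip\noindent\textbf{Step 1 (drift):} We claim that
\begin{equation}\label{eq:drift}
\E_m[W_{n+1}\mid\F_n]\le
\begin{cases}
(1-\gamma)W_n&\text{on }G_n,\\
W_n-\epsilon&\text{on }G_n^c.
\end{cases}
\end{equation}
Let $U$ be the total weight at time $n$ of the normal cells in $\phi(n+1)$. Since the new samples are conditionally independent,
\begin{multline}\label{eq:onestep}
\E_m[W_{n+1}\mid\F_n,Z_{n+1}=d]\\
=a_d^{\ind_m(n+1)}\bigl[W_n-(1-b_d)U\bigr].
\end{multline}

On $G_n$ we have $\ind_m(n+1)=x$, and the probed normal cells are the $K-x$ heaviest of the $M-1$. So $U\ge\frac{K-x}{M-1}W_n$, and averaging \eqref{eq:onestep} over $d$ gives the first case.

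On $G_n^c$, every cell ranked above the target has weight at least $1$, so $W_n\ge1$. If the target is probed, \eqref{eq:onestep} is at most $a_dW_n\le W_n-(1-a_d)$. If it is not probed, it ranks below all probed cells, because these occupy consecutive ranks starting at $1$ or $2$. Then $U\ge1$, and \eqref{eq:onestep} is at most $W_n-(1-b_d)$. Averaging over $d$ gives the second case.

\medskip\noindent\textbf{Step 2 (delay):} Take expectations in \eqref{eq:drift} and sum over $n$. Since $W_n\ge0$,
\begin{equation}\label{eq:behind}
\E_m\sum_n\epsilon\,\ind_{G_n^c}\le W_0=M-1 .
\end{equation}

To count the remaining steps, let $h(u)=u$ on $[0,1]$ and $h(u)=1+\log u$ for $u\ge1$. This function is concave, and $0\le h(u)\le u$. Put $V_n\triangleq h(e^{\theta L}W_n)$. If $n<\tau$, some $j\ne m$ has $S_m(n)-S_j(n)<L$, so $e^{\theta L}W_n>1$. The tangent to $h$ at this point gives
\[
V_{n+1}-V_n\le\frac{W_{n+1}-W_n}{W_n}\qquad\text{on }\{n<\tau\}.
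\]
By \eqref{eq:drift}, the right side has conditional mean at most $-\gamma\ind_{G_n}$ given $\F_n$. Sum over $n<\min(\tau,k)$, take expectations, use $V_{\min(\tau,k)}\ge0$, and let $k\to\infty$. This yields
\begin{equation}\label{eq:ahead}
\E_m\sum_{n<\tau}\gamma\,\ind_{G_n}\le V_0=\theta L+1+\log(M-1).
\end{equation}
Together, \eqref{eq:behind} and \eqref{eq:ahead} give, for all $c,\theta\in(0,1)$,
\begin{equation}\label{eq:delay}
\boxed{\;\E_m\tau\le\frac{\theta L+1+\log(M-1)}{\gamma}+\frac{M-1}{\epsilon}\;}
\end{equation}
The strategy does not depend on $\theta$. Letting $c\to0$ and then $\theta\downarrow0$, we get $\limsup_{c\to0}\E_m\tau/L\le1/I(x)$ from \eqref{eq:limit}.

\medskip\noindent\textbf{Step 3 (error):} Since $A$ and $B$ are finite, $f$ and the $\tg_d$ have the same null sets. Under any strategy, the labels and the selections contribute the same likelihood factors under every hypothesis. So $d\Prob_j/d\Prob_m=e^{S_j(n)-S_m(n)}$ on $\F_n$. If $\tau$ is almost surely finite under both hypotheses, summing over the events $\{\tau=n\}$ gives
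\begin{equation}\label{eq:LR}
\frac{d\Prob_j}{d\Prob_m}=e^{-\Lambda_j}\ \text{ on }\F_\tau,\qquad
\Lambda_j\triangleq S_m(\tau)-S_j(\tau).
\end{equation}
Under $\Gamma_x$, the decision $\delta=j\ne m$ forces $\Lambda_j\le-L$. Hence $\Prob_m(\delta=j)=\E_j[e^{\Lambda_j};\delta=j]\le c$, and $\alpha_m\le(M-1)c$. With Step~2,
\begin{equation}\label{eq:upper}
R(\Gamma_x)\le(1+o(1))\,cL/I(x).
\end{equation}

\medskip\noindent\textbf{Step 4 (converse):} Let $\Gamma$ be any strategy with $R(\Gamma)\le cL^2$. For small $c$ this class contains $\Gamma_x$, so other strategies do not affect the infimum. For every $j$ we have $\E_j\tau<\infty$ and $\alpha_j\le cL^2/\pi_j$.

Given $\F_n$, the next increment of $S_m-\frac1{M-1}\sum_{j\ne m}S_j$ has mean $I(\ind_m(n+1))$. The increments of each $S_j$ have bounded conditional absolute means, because $A,B<\infty$. So each $\Lambda_j$ is integrable, and Fubini's theorem gives
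\[
\frac1{M-1}\sum_{j\ne m}\E_m\Lambda_j=\E_m\sum_{n<\tau}I(\ind_m(n+1)).
\]
For $j\ne m$, Jensen's inequality and \eqref{eq:LR} give
\begin{align*}
L(1-\alpha_m)-\E_m\Lambda_j
&\le\log\E_m\,e^{L\ind_{\{\delta=m\}}-\Lambda_j}\\
&=\log\E_j\,e^{L\ind_{\{\delta=m\}}}\\
&\le\log(1+\alpha_j/c).
\end{align*}
The bounds on $\alpha_m$ and $\alpha_j$ now imply, uniformly in $\Gamma$,
\begin{equation}\label{eq:info}
\E_m\sum_{n<\tau}I(\ind_m(n+1))\ge L-O(\log L).
\end{equation}

The left side is at most $I^*\E_m\tau$, so $\inf_\Gamma R(\Gamma)\ge(1-o(1))\,cL/I^*$. Under $\Gamma_x$ we have $\ind_m(n+1)=x$ on $G_n$. By \eqref{eq:behind} with $\theta=1/2$, the left side of \eqref{eq:info} is then at most $I(x)\E_m\tau+O(1)$. Hence $R(\Gamma_x)\ge(1-o(1))\,cL/I(x)$.

These two bounds and \eqref{eq:upper}, used for every $x\in\X$, prove \eqref{eq:main}. For $K<M$ we have $I(1)-I(0)=A-B/(M-1)$, which gives \eqref{eq:cond}.\hfill$\blacksquare$

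\subsection{Proof of Theorem \ref{thm:markov}}

We first derive the classical Markov form of Wald's identity. Let $u:\mathcal D\to\mathbb R$ and $\bar u\triangleq\sum_zp_zu(z)$. By irreducibility, the kernel of $v\mapsto v-Qv$ consists of the constants, so its range consists of all functions of $p$-mean zero. Choose $v$ with $v-Qv=u-\bar u$. For an integrable stopping time $T$, conditioning on $\F_n$ gives
\[
\E_m\sum_{n<T}\bigl(u(Z_n)-\bar u\bigr)=\E_m\sum_{n<T}\bigl(v(Z_n)-v(Z_{n+1})\bigr).
\]
The last sum telescopes, so
\begin{equation}\label{eq:wald}
\Bigl|\E_m\sum_{n<T}u(Z_n)-\bar u\,\E_mT\Bigr|\le2\max_z|v(z)|.
\end{equation}

Define $\gamma_z$ and $\epsilon_z$ like $\gamma$ and $\epsilon$, with $Q(z,\cdot)$ in place of $p$ and $\sigma(z)$ in place of $x$. The derivations of \eqref{eq:drift}, \eqref{eq:behind}, \eqref{eq:ahead}, and \eqref{eq:info} used $p$ only as the conditional law of $Z_{n+1}$ given $\F_n$. These inequalities therefore hold with $\gamma_{Z_n}$, $\epsilon_{Z_n}$, and $I_{Z_n}$ in place of $\gamma$, $\epsilon$, and $I$.

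Call $z$ \emph{informative} if $Q(z,d)>0$ for some $d$ with $\tg_d\ne f$. Such a label exists because $A>0$. The numbers $\gamma_z$, $\epsilon_z$, and $I_z(x)$ are positive at informative labels and zero at all others. Let $N$ count the times $n$ at which $Z_n$ is informative and $G_n$ fails. By \eqref{eq:behind}, $\E_mN$ is bounded under $\Gamma_\sigma$, independently of $c$.

For fixed $\theta$, inequality \eqref{eq:ahead} thus gives
\[
\E_m\sum_{n<\tau}\gamma_{Z_n}\le\theta L+O(1).
\]
Apply \eqref{eq:wald} with $T=\min(\tau,k)$ and let $k\to\infty$. We obtain $\bigl(\sum_zp_z\gamma_z\bigr)\E_m\tau\le\theta L+O(1)$. As in \eqref{eq:limit}, $\sum_zp_z\gamma_z/\theta\to I_\sigma$ as $\theta\downarrow0$. Step~3 is unchanged, so $R(\Gamma_\sigma)\le(1+o(1))\,cL/I_\sigma$.

For the converse, bound each summand of \eqref{eq:info} by $\max_{x\in\X}I_{Z_n}(x)$. By \eqref{eq:wald}, the left side of \eqref{eq:info} is at most $(\max_{\sigma'}I_{\sigma'})\E_m\tau+O(1)$, uniformly in the strategy. Under $\Gamma_\sigma$, all but at most $N$ summands equal $I_{Z_n}(\sigma(Z_n))$, so the left side is at most $I_\sigma\E_m\tau+O(1)$. These give the two matching lower bounds.

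Finally, ADHM is $\Gamma_\sigma$ with $\sigma\equiv1$, and then $I_\sigma=I(1)$ because $pQ=p$. Since every $p_z$ is positive, this $\sigma$ maximizes $I_\sigma$ exactly when $x=1$ maximizes $I_z(x)$ over $\X$ for every $z$.\hfill$\blacksquare$

\end{document}
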